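# Translating Dependently Typed Specifications into Predicate Logic without Premises for Dependent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Specifications in the Edinburgh Logical Framework (LF) can be executed by translating them into higher-order hereditary Harrop (*hohh*) formulas. The translation turns each binder in the type of a constant into a typing premise. Southern and Nadathur proved that, for closed queries, the premises of *strict* variables can be deleted. We show that the premises of all dependent variables can be deleted, for every valid signature and for queries with existential variables, if one equation between simply typed λ-terms is added to the query. The reason is that LF typing is itself definable by such an equation.

We then show that the equation is unnecessary for an interpreter that solves pattern equations and postpones the others. Every ground instance of a computed answer is well typed, provided that it satisfies the postponed equations and the typing conditions of the variables left unbound. On one family of queries both methods use linearly many backchaining steps, whereas every correct translation obtained by deletion alone needs exponentially many. These counts exclude the cost of normalization and unification.

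## 1 Introduction

The Edinburgh Logical Framework [7] is a dependently typed λ-calculus in which the judgments of a formal system are represented by types and its derivations by objects. Searching for an object of a given type is then a form of logic programming [13], which the Twelf system implements.

The *hohh* logic, which underlies λProlog [11], serves similar purposes with predicates over simply typed terms. Felty and Miller encoded LF derivations in it [5], and Snow, Baelde and Nadathur adapted the encoding to proof search [17]. In their translation, a binder $\Pi x{:}A$ in the type of a constant becomes a premise requiring $x$ to have type $A$. They showed that this premise can be deleted if $x$ has a rigid pattern occurrence in the target type. Reed used a similar condition to compress LF terms [15].

The main theorem of Southern and Nadathur [19] extends this to a larger class of *strict* variables. For a closed, valid query type, deleting their premises does not change the set of terms for which the translated query is derivable. This is the strongest published criterion for this translation that we know. It retains the premises of all other variables, and it does not cover existential variables in queries. For such queries it is conjectured in [18, §5.2] that search produces no ill-typed bindings. A correctness theorem for them is stated in [20], where its proof is described as incomplete.

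This paper removes both restrictions. It makes four contributions.

1. We exhibit a signature and queries of size $O(n)$ for which every correct translation obtained by deleting premises needs at least $2^{n+1}-1$ backchaining steps (Proposition 4). No refinement of strictness can avoid this.
2. For every valid signature and type, we construct one simply typed equation whose solutions are exactly the inhabitants of that type, abstracted over the signature (Theorem 6).
3. We deduce that *any* set of premises can be deleted if one equation is added to the query (Theorem 8). This holds for arbitrary *hohh* derivations and for queries with existential variables. The queries of item 1 then take $n+6$ steps.
4. We show that, under pattern unification with postponement, the typing premise of a variable can be discarded as soon as unification solves for that variable (Theorem 11). No extra equation is needed, and unification never inspects an LF type. The queries of item 1 then take $n+4$ steps and leave nothing to be checked.

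Several ingredients are borrowed. The equation is built from variants of the reification and reflection maps of Berger and Schwichtenberg [2], and it resembles the commutation equations that define numerals in Goldfarb's work [6]. Elliott [4], Pym [14], Dowek [3], and Norman and Avigad [12] generate equations between types as a term is constructed. Mazzoli and Abel [9] generate dependently typed constraints from a given term. Our equation is simply typed and is fixed before the term is known.

Leaving dependent variables to unification is the strategy of typed interpreters such as Pfenning's [13]; see also [3]. To justify it for a simply typed interpreter, we adapt typing modulo unsolved equations, as used by Dowek [3], Reed [16], and Abel and Pientka [1].

Sections 2 and 3 describe the two logics. Section 4 presents translations that delete premises and shows their limits. Section 5 proves the improved correctness theorem, and Section 6 treats the computation of values for existential variables. Section 7 concludes.

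## 2 Logical Framework

We use a canonical presentation of LF, in the style of [8], in which objects are already simply typed terms.

### 2.1 Expressions and Typing

*Terms* are those of the simply typed λ-calculus over the atomic types $\mathit{obj}$ and $\mathit{ty}$. They are identified up to $\beta\eta$-conversion and examined in η-long β-normal form. A *name* is a constant or a variable. A *base type* $P$ is a term of simple type $\mathit{ty}$. Types and kinds are given by

$$A ::= P \mid \Pi x{:}A.A \qquad\qquad K ::= \mathsf{Type} \mid \Pi x{:}A.K .$$

The binder in $\Pi x{:}A.B$ is *dependent* if $x$ occurs in $B$. Otherwise we may write $A\to B$.

A *context* $\Gamma$ is a list assigning types or kinds to distinct names, and $\Pi\Gamma.A$ binds all these names in order. Types, kinds and expressions $\Pi\Gamma.A$ are called *classifiers*, written $E,F$. A name or term classified by $E$ must have the simple type $\phi(E)$, where

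$$\phi(P)=\mathit{obj},\qquad \phi(\mathsf{Type})=\mathit{ty},\qquad \phi(\Pi x{:}E.F)=\phi(E)\to\phi(F).$$

When the variables $x_1,\dots,x_n$ are understood, $U[t_{<j}]$ abbreviates $U[t_1/x_1,\dots,t_{j-1}/x_{j-1}]$, and $U[\vec t\,]$ substitutes for all of them. There are two typing rules. In the first, $x$ is fresh. In the second, $P$ and $Q$ are base types or $\mathsf{Type}$.

$$\frac{\Gamma,x{:}E\vdash t:F}{\Gamma\vdash\lambda x.t:\Pi x{:}E.F}\ \textit{abs}$$

$$\frac{\Gamma(h)=\Pi x_1{:}A_1\ldots\Pi x_n{:}A_n.Q\qquad \Gamma\vdash t_j:A_j[t_{<j}]\ \ (1\le j\le n)\qquad Q[\vec t\,]=P}{\Gamma\vdash h\,t_1\ldots t_n:P}\ \textit{app}$$

The classifier $\mathsf{Type}$ is always *valid*. A base type $P$ is valid in $\Gamma$ if $\Gamma\vdash P:\mathsf{Type}$. A classifier $\Pi x{:}E.F$ is valid in $\Gamma$ if $E$ is valid there and $F$ is valid in $\Gamma,x{:}E$. A context is valid if each entry is valid in the preceding part. A *signature* $\Sigma$ is a context of constants. The typing rules themselves do not presuppose validity, and they ignore the order of the context.

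For valid $\Gamma$ and $A$, the judgment $\Gamma\vdash t:A$ holds exactly when $t$ results from a canonical LF object of type $A$, in the sense of [7], by erasing the types on its abstractions. This is [17, Theorem 1], since the two rules describe derivability in the naive translation recalled in Section 4. The erased types can be restored by the inverse translation of [19].

### 2.2 Logic Programming

A *query* over a valid signature $\Sigma$ is a list of typed variables $\Delta=Y_1{:}B_1,\dots,Y_k{:}B_k$, with $k\ge1$, such that $\Sigma,\Delta$ is valid. We think of $Y_k$ as the proof term sought and of the other variables as existential. A *solution* of $\Delta$ is a list $\vec t$ such that $\Sigma\vdash t_j:B_j[t_{<j}]$ for all $j$. Closed queries are the case $k=1$.

An interpreter also uses *logic variables*. These stand for objects and are never bound by $\lambda$ or $\Pi$; other variables are called *ordinary*. A *ground substitution* $\sigma$ replaces logic variables by terms whose free names are all constants.

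We write $\Gamma\vdash_\sigma t:E$ for the judgment obtained by weakening the last premise of *app* to $Q[\vec t\,]\sigma=P\sigma$, and we define $\sigma$-validity accordingly. Every $\vdash$-derivation is a $\vdash_\sigma$-derivation, and the two coincide when $\sigma$ is empty. Nonempty $\sigma$ will be needed only in Section 6.

**Lemma 1.**

(a) *Whether $\Gamma\vdash_\sigma t:E$ holds depends only on $t$, on $E\sigma$, and on the $\sigma$-instances of the entries of $\Gamma$ for the names free in $t$. If it holds, all these names are declared in $\Gamma$.*

(b) *If $x$ is an ordinary variable declared in $\Gamma$, then $\Gamma\vdash_\sigma x:A$ if and only if $\Gamma(x)\sigma=A\sigma$.*

(c) *Let $\vec y$ be distinct ordinary variables declared in $\Gamma$ and not free in $\Gamma(h)$, and write $\Gamma(h)=\Pi\vec y{:}\vec C.Q$. Then $\Gamma\vdash_\sigma h\,\vec y:P$ if and only if $Q\sigma=P\sigma$ and $\Gamma(y_j)\sigma=C_j\sigma$ for all $j$.*

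*Proof.* Part (a) is an induction on $t$. We prove (b) and (c) together by induction on the simple type of $x$ or $h$. Part (c) for $h$ follows from *app* and part (b) for the $y_j$. For (b), write $A=\Pi\vec y{:}\vec D.P$ with $\vec y$ fresh. The judgment is equivalent to $\Gamma,\vec y{:}\vec D\vdash_\sigma x\,\vec y:P$, to which (c) applies. ∎

The next lemma is the usual hereditary substitution property. We include the proof because we need it without assumptions of validity.

**Lemma 2.** *Let $x$ be an ordinary variable, or a logic variable with $x\sigma=s\sigma$. Write $U'$ for $U[s/x]$, and suppose $\Gamma'\vdash_\sigma s:A'$. If $\Gamma,x{:}A\vdash_\sigma t:E$, then $\Gamma'\vdash_\sigma t':E'$. If $E$ is $\sigma$-valid in $\Gamma,x{:}A$, then $E'$ is $\sigma$-valid in $\Gamma'$.*

*Proof.* Under either assumption on $x$, the equality $P\sigma=Q\sigma$ implies $P'\sigma=Q'\sigma$. We prove the first assertion by induction on $\phi(A)$ and then on $t$. If $t$ is an abstraction, or has a head other than $x$, we apply the inner hypothesis and the same rule.

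Suppose $t=x\,\vec t$ and $A=\Pi\vec y{:}\vec A.Q$, with $\vec y$ fresh. The inner hypothesis gives $\Gamma'\vdash_\sigma t_j':A_j'[t'_{<j}]$. Also $s=\lambda\vec y.s_0$, where $\Gamma',\vec y{:}\vec A'\vdash_\sigma s_0:Q'$. Each $\phi(A_j)$ is smaller than $\phi(A)$, so the outer hypothesis lets us substitute $t'_1,\dots,t'_n$ in turn. We obtain $\Gamma'\vdash_\sigma t':(Q[\vec t\,])'$. This type has the same $\sigma$-instance as $E'$, so Lemma 1(a) concludes the case.

The second assertion follows by induction on $E$. ∎

In particular, if $\Pi\vec x{:}\vec A.Q$ is $\sigma$-valid in $\Gamma$ and $\Gamma\vdash_\sigma t_j:A_j[t_{<j}]$ for all $j$, then the types $A_j[t_{<j}]$ and $Q[\vec t\,]$ are $\sigma$-valid in $\Gamma$.

## 3 Specifications in Predicate Logic

The goals and clauses of the *hohh* logic are

$$G::=\top\mid \mathit{At}\mid D\supset G\mid\forall x.G\qquad\qquad D::=\mathit{At}\mid G\supset D\mid\forall x.D,$$

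where $\mathit{At}$ is a predicate applied to terms. Goals are derived from a set of clauses over a set $\Xi$ of simply typed constants.

The goal $\top$ holds immediately. To derive $D\supset G$, we add $D$ to the clauses and derive $G$. To derive $\forall x.G$, we derive $G$ with a new constant in place of $x$. An atomic goal is derived by a *backchaining step*: we instantiate the quantifiers of a clause with $\Xi$-terms so that its head equals the goal, and then derive its premises. Derivations are trees.

We assume that $\Xi$ contains each constant $h$ of $\Sigma$, with simple type $\phi(\Sigma(h))$. It may contain other constants as well.

## 4 Translations that Delete Premises

### 4.1 The Translation

A *labelling* marks each binder in the signature and the query as *kept* or *dropped*. Labels are carried along by substitution and do not affect typing. Using a predicate $\mathit{hastype}$, define

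$$\begin{aligned}
[\![P]\!]^{+}\,t=[\![P]\!]^{-}\,t&=\mathit{hastype}\ t\ P,\\
[\![\Pi x{:}A.B]\!]^{-}\,t&=\forall x.\ [\![A]\!]^{+}x\supset[\![B]\!]^{-}(t\,x),\\
[\![\Pi x{:}A.B]\!]^{+}\,t&=\begin{cases}\forall x.\ [\![A]\!]^{-}x\supset[\![B]\!]^{+}(t\,x)&\text{if the binder is kept,}\\ \forall x.\ \top\supset[\![B]\!]^{+}(t\,x)&\text{if it is dropped.}\end{cases}
\end{aligned}$$

The program $[\![\Gamma]\!]^+$ has the clause $[\![A]\!]^+h$ for each object declaration $h{:}A$ in $\Gamma$.

Keeping every binder gives the naive translation of [17]. Dropping the strict binders gives the translation of [19]. We need to know only that strict binders are dependent. The labelling that drops exactly the dependent binders will be called *guard-free*.

Suppose $\Gamma\vdash t:A$. Delete from the derivation every premise of *app* that belongs to a dropped binder, together with its subderivation. Let $\|t\|$ be the number of uses of *app* that remain.

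**Lemma 3.** *For any labelling, if $\Gamma\vdash t:A$, then $[\![A]\!]^-t$ is derivable from $[\![\Gamma]\!]^+$, and each derivation has $\|t\|$ backchaining steps.*

*Proof.* We use induction on $t$, noting that the translation commutes with substitution. A use of *abs* corresponds to the rules for $\forall$ and $\supset$. The goal $\mathit{hastype}\ (h\,\vec t\,)\ P$ matches only the clause for $h$, instantiated by $\vec t$. The premises of that instance other than $\top$ translate the premises of *app* for the kept binders. ∎

### 4.2 Some Issues with Deletion

Consider the typing rule for applications in an object language, with the types of its schematic variables omitted:

$$\mathit{ofApp}:\Pi e_1.\Pi e_2.\Pi a.\Pi b.\ \mathit{of}\ e_1\,(\mathit{arr}\ a\ b)\to \mathit{of}\ e_2\ a\to \mathit{of}\,(\mathit{app}\ e_1\,e_2)\ b .$$

The variable $a$ is not strict. Its premise is therefore retained, and left-to-right search enumerates values for $a$ before looking at $e_1$.

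We would prefer the guard-free labelling, but by itself it is unsound. Take

$$\begin{aligned}
&\iota:\mathsf{Type},\qquad a:\iota\to\mathsf{Type},\qquad p:(\Pi x{:}\iota.\Pi y{:}\iota.\,a\,x\to a\,x)\to\mathsf{Type},\\
&c:\Pi f{:}(\Pi x{:}\iota.\Pi y{:}\iota.\,a\,x\to a\,y).\ p\,(\lambda x\,y\,u.\,f\,y\,x\,(f\,x\,y\,u)).
\end{aligned}$$

Matching the target of $c$ with the valid type $p\,(\lambda x\,y\,u.\,u)$ has exactly one simply typed solution, $f=\lambda x\,y\,u.\,u$. Any other head for the body of $f$ produces a head different from $u$. This solution does not have the LF type of $f$. Thus the guard-free program proves an uninhabited type, even though the unifier it uses is unique.

Call a labelling of $\Sigma$ *correct* if, for every valid base type $P$ and every $\Xi$-term $t$, derivability of $\mathit{hastype}\ t\ P$ from $[\![\Sigma]\!]^+$ implies $\Sigma\vdash t:P$. The following signature shows what correctness can cost.

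$$\begin{array}{ll}
\mathit{nat}:\mathsf{Type} & \mathit{zero}:\mathit{nat}\qquad \mathit{suc}:\mathit{nat}\to\mathit{nat}\\
\mathit{tree}:\mathsf{Type} & \mathit{leaf}:\mathit{tree}\qquad \mathit{node}:\mathit{tree}\to\mathit{tree}\to\mathit{tree}\\
\mathit{grow}:\mathit{nat}\to\mathit{tree}\to\mathit{tree}\to\mathsf{Type} & g_0:\Pi x.\ \mathit{grow}\ \mathit{zero}\ x\ x\\
& g_1:\Pi n.\Pi x.\Pi y.\ \mathit{grow}\ n\,(\mathit{node}\ x\ x)\,y\to\mathit{grow}\,(\mathit{suc}\ n)\,x\ y\\
\mathit{pick}:\mathit{nat}\to\mathit{tree}\to\mathsf{Type} & \mathit{any}:\Pi y.\ \mathit{pick}\ \mathit{zero}\ y\\
& \mathit{full}:\Pi n.\Pi y.\ \mathit{grow}\ n\ \mathit{leaf}\ y\to\mathit{pick}\,(\mathit{suc}\ n)\,y\\
q:\mathit{nat}\to\mathsf{Type} & \mathit{both}:\Pi n.\Pi y.\ \mathit{pick}\ \mathit{zero}\ y\to\mathit{pick}\ n\ y\to q\ n
\end{array}$$

Here $n$ has type $\mathit{nat}$, and $x,y$ have type $\mathit{tree}$.

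**Proposition 4.** *For each $n\ge0$, the type $P_n=q\,(\mathit{suc}^{n+1}\mathit{zero})$ has a unique inhabitant $t_n$, and $\|t_n\|=n+4$ under the guard-free labelling. Under every correct labelling, every derivation of a goal $\mathit{hastype}\ t\ P_n$ has at least $2^{n+1}-1$ backchaining steps.*

*Proof.* An inhabitant has the form $\mathit{both}\ (\mathit{suc}^{n+1}\mathit{zero})\ T\ (\mathit{any}\ T)\ d$. The proof $d$ must use $\mathit{full}$ once, $g_1$ exactly $n$ times, and $g_0$ once. This forces $T$ to be the complete binary tree of depth $n$, and proves the first assertion.

A correct labelling keeps both binders of $\mathit{node}$. Otherwise it would accept $\mathit{node}\ \mathit{zero}\ \mathit{leaf}$ or $\mathit{node}\ \mathit{leaf}\ \mathit{zero}$ as a tree. It keeps the binder of $\mathit{both}$ with domain $\mathit{pick}\ \mathit{zero}\ y$, since it must reject

$$\mathit{both}\ \mathit{zero}\ \mathit{leaf}\ \mathit{zero}\ (\mathit{any}\ \mathit{leaf})$$

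at type $q\ \mathit{zero}$. It also keeps the binder for $y$ in at least one of $\mathit{both}$ and $\mathit{any}$, since at the same type it must reject

$$\mathit{both}\ \mathit{zero}\ \mathit{zero}\ (\mathit{any}\ \mathit{zero})\ (\mathit{any}\ \mathit{zero}).$$

If $\mathit{hastype}\ t\ P_n$ is derivable, correctness gives $t=t_n$. The derivation therefore contains a derivation of $\mathit{hastype}\ T\ \mathit{tree}$, which has one step for each of the $2^{n+1}-1$ vertices of $T$. ∎

## 5 Improving the Translation

We first show that LF typing can be expressed by an equation. We then use this equation to justify arbitrary deletions.

### 5.1 Typing as an Equation

The rule *app* compares the type $P$ expected at a position with the type $Q[\vec t\,]$ supplied by the head that stands there. We shall make two copies of a term, annotate one with expected types and the other with supplied types, and compare them. If the term is abstracted over the signature, β-reduction can insert the annotations.

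For example, let $\Sigma$ declare only $\mathit{nat}$, $\mathit{zero}$ and $\mathit{suc}$. Let $m$ be a variable of simple type $\mathit{ty}\to\mathit{obj}\to\mathit{obj}$. The equation for the type $\mathit{nat}$ will be

$$m\ \mathit{nat}\ \bigl(X\ \mathit{nat}\ \mathit{zero}\ (\lambda x.\,\mathit{suc}\,(m\ \mathit{nat}\ x))\bigr)\;=\;X\ \mathit{nat}\ (m\ \mathit{nat}\ \mathit{zero})\ (\lambda x.\,m\ \mathit{nat}\,(\mathit{suc}\ x)),$$

where all names other than $X$ are λ-bound on both sides. On the left, a constructor annotates its argument. On the right, it annotates its result.

In general, bound variables and the objects inside types must be annotated too. For $i\in\{1,2\}$ we define terms ${\downarrow}^i_E$ and ${\uparrow}^i_E$ of simple type $\phi(E)\to\phi(E)$. Here $\mathit{id}$ is the identity and $u,y$ are fresh.

$$\begin{gathered}
{\downarrow}^1_P={\uparrow}^2_P=m\,P,\qquad {\uparrow}^1_P={\downarrow}^2_P=\mathit{id},\qquad {\downarrow}^i_{\mathsf{Type}}={\uparrow}^i_{\mathsf{Type}}=\mathit{id},\\
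{\downarrow}^i_{\Pi x:E.F}=\lambda u.\lambda y.\,\bigl(\lambda x.\,{\downarrow}^i_F(u\,x)\bigr)\,({\uparrow}^i_E\,y),\qquad
{\uparrow}^i_{\Pi x:E.F}=\lambda u.\lambda x.\,{\uparrow}^i_F\bigl(u\,({\downarrow}^i_E\,x)\bigr).
\end{gathered}$$

In the last line, $\lambda x$ also binds the occurrences of $x$ that come from $F$. Before normalization, and ignoring the simple types of bound variables, these terms have size linear in that of $E$. Two facts follow by induction on $E$.

- The construction commutes with substitution for names other than $m$. For example, $({\downarrow}^i_E)\theta={\downarrow}^i_{E\theta}$.
- Substituting $e=\lambda T.\lambda u.u$ for $m$ turns each of these terms into the identity.

Call a context *ordered* if no entry mentions its own name or a later one. Undeclared names are allowed. Valid contexts are ordered, by Lemma 1(a).

For ordered $\Gamma$, define a simultaneous substitution $\rho^i_\Gamma$ as follows. It is empty for the empty context, and $\rho^i_{\Gamma,x:E}$ extends $\rho^i_\Gamma$ by sending $x$ to ${\uparrow}^i_{E\rho^i_\Gamma}\,x$. Writing $\rho$ for $\rho^i_\Gamma$, we then have $h\rho={\uparrow}^i_{\Gamma(h)\rho}\,h$ for every declared $h$. Put

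$$W^i_\Gamma(t,E)={\downarrow}^i_{E\rho}\,(t\rho).$$

In particular, $W^i_\Gamma(P,\mathsf{Type})=P\rho$. We use this notation only when $m$ does not occur in $\Gamma$, $t$ or $E$.

**Lemma 5.** *Let $\Gamma$ be ordered.*

(a) $W^i_\Gamma(\lambda x.t,\Pi x{:}E.F)=\lambda x.\,W^i_{\Gamma,x:E}(t,F)$.

(b) *Let $\Gamma(h)=\Pi\vec x{:}\vec A.Q$ and $t=h\,t_1\ldots t_n$, and put*
$$U^i=h\ W^i_\Gamma(t_1,A_1)\ \cdots\ W^i_\Gamma(t_n,A_n[t_{<n}]).$$
*If $Q=\mathsf{Type}$, then $W^i_\Gamma(t,\mathsf{Type})=U^i$. If $Q$ is a base type, then for every base type $P$,*
$$W^1_\Gamma(t,P)=m\ W^1_\Gamma(P,\mathsf{Type})\ U^1,\qquad W^2_\Gamma(t,P)=m\ W^2_\Gamma(Q[\vec t\,],\mathsf{Type})\ U^2 .$$

(c) $W^i_\Gamma(t,E)[e/m]=t$.

*Proof.* Write $\rho$ for $\rho^i_\Gamma$. In (a), with $x$ fresh, the left side reduces to

$$\lambda y.\,\bigl({\downarrow}^i_{F\rho}(t\rho)\bigr)[{\uparrow}^i_{E\rho}\,y/x].$$

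Renaming $y$ to $x$ gives the right side, because $\rho$ followed by $[{\uparrow}^i_{E\rho}\,x/x]$ is $\rho^i_{\Gamma,x:E}$.

For (b), the definition gives, for any $u$ and $s$,

$${\uparrow}^i_{(\Pi x:A.F)\rho}\ u\ (s\rho)={\uparrow}^i_{F[s/x]\rho}\bigl(u\ W^i_\Gamma(s,A)\bigr).$$

Applying this $n$ times, starting with $u=h$, yields $t\rho={\uparrow}^i_{Q[\vec t\,]\rho}\,U^i$. The assertions now follow from the base cases of the definition.

For (c), replacing $m$ by $e$ turns ${\downarrow}^i_{E\rho}$ into the identity and each $h\rho$ into $h$. ∎

Let $\vec h$ list the constants of $\Sigma$. We write $\lambda\vec h.t$ for the result of abstracting them from $t$.

**Theorem 6.** *Let $\Sigma$ be a valid signature, let $A$ be a type valid in $\Sigma$, and put $E_0=\Pi\Sigma.A$. Let $r$ be any term of simple type $\phi(E_0)$ in which $m$ is not free. Then*

$${\downarrow}^1_{E_0}\,r={\downarrow}^2_{E_0}\,r$$

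*if and only if $r=\lambda\vec h.t$ for some $t$ with $\Sigma\vdash t:A$.*

*Proof.* The two sides are the terms $W^i_\emptyset(r,E_0)$. By *abs* and Lemma 1(a), the stated condition on $r$ is equivalent to $\emptyset\vdash r:E_0$. Moreover, $E_0$ is valid in the empty context. It therefore suffices to prove the following two claims.

*Soundness.* Let $\Gamma$ be ordered, and let the target of $E$ be a base type. If $W^1_\Gamma(t,E)=W^2_\Gamma(t,E)$, then $\Gamma\vdash t:E$. We use induction on $t$.

*The term is an abstraction.* Lemma 5(a), the induction hypothesis and *abs* give the result.

*The term has a head that is not declared in $\Gamma$.* Here $E$ is a base type, so $W^1_\Gamma(t,E)$ has head $m$. But $W^2_\Gamma(t,E)=t\rho^2_\Gamma$ has the same head as $t$, which is not $m$. This case is impossible.

*The term is $h\,\vec t$ with $\Gamma(h)=\Pi\vec x{:}\vec A.Q$.* Again $E$ is a base type $P$. By Lemma 5(b),

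$$U^1=U^2\qquad\text{and}\qquad W^1_\Gamma(P,\mathsf{Type})=W^2_\Gamma(Q[\vec t\,],\mathsf{Type}).$$

The first equality and the induction hypothesis give $\Gamma\vdash t_j:A_j[t_{<j}]$ for all $j$. The second gives $P=Q[\vec t\,]$, by Lemma 5(c). Hence *app* applies.

*Completeness.* Let $\Gamma$ be valid, let $E$ be valid in $\Gamma$, and suppose $\Gamma\vdash t:E$. Then $W^1_\Gamma(t,E)=W^2_\Gamma(t,E)$. The objects inside $E$ need not be smaller than $t$, so we use induction on the size of the *normal form of $W^1_\Gamma(t,E)$*. This normal form exists because the term is simply typed.

*The term is an abstraction.* The extended context is valid. We apply Lemma 5(a) and the induction hypothesis.

*The term is $h\,\vec t$ with $\Gamma(h)=\Pi\vec x{:}\vec A.Q$.* We have $\Gamma\vdash t_j:A_j[t_{<j}]$, and these types are valid by Lemma 2. By Lemma 5(b), each $W^1_\Gamma(t_j,A_j[t_{<j}])$ is a proper subterm of $W^1_\Gamma(t,E)$. The induction hypothesis therefore gives $U^1=U^2$. This settles the case $E=\mathsf{Type}$.

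Otherwise $E$ is a base type $P$, equal to $Q[\vec t\,]$, and validity gives $\Gamma\vdash P:\mathsf{Type}$. The term $W^1_\Gamma(P,\mathsf{Type})$ is also a proper subterm of $W^1_\Gamma(t,P)$, so it equals $W^2_\Gamma(P,\mathsf{Type})$. Lemma 5(b) completes the proof. ∎

The theorem does not assume that $r$ is closed. The equation itself excludes any free name from $r$, including a constant of $\Xi$.

### 5.2 Eliminating Premises from the Translation

Let $\Delta=Y_1{:}B_1,\dots,Y_k{:}B_k$ be a query. Take variables $X_j$ of simple type $\phi(\Pi\Sigma.B_j)$, and put

$$B_j^*=B_j[X_1\vec h/Y_1,\dots,X_{j-1}\vec h/Y_{j-1}],\qquad E_j=\Pi\Sigma.B_j^* .$$

The prefix $\Pi\Sigma$ binds all occurrences of $\vec h$ in $B_j^*$. With a fresh variable $g$, define

$$L^i=\lambda m.\lambda g.\ g\ ({\downarrow}^i_{E_1}X_1)\cdots({\downarrow}^i_{E_k}X_k)\qquad(i=1,2).$$

**Lemma 7.** *For $\Xi$-terms $\vec r$, we have $L^1[\vec r/\vec X]=L^2[\vec r/\vec X]$ if and only if there is a solution $\vec t$ of $\Delta$ with $r_j=\lambda\vec h.t_j$ for all $j$.*

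*Proof.* The equation holds exactly when the corresponding arguments of $g$ agree. We show by induction on $j$ that the first $j$ pairs agree exactly when $r_1,\dots,r_j$ are the abstractions of a solution of the first $j$ declarations.

Assume this condition for $j-1$. Then $E_j[\vec r/\vec X]=\Pi\Sigma.B_j[t_{<j}]$, and $B_j[t_{<j}]$ is valid in $\Sigma$ by Lemma 2. Substitution avoids capture, so $m$ is not free in $r_j$. Theorem 6 now gives the required equivalence for the $j$th pair. ∎

Take new predicates $\mathit{eq}$ and $\mathit{answer}$. Let $\mathcal P(\Sigma,\Delta)$ consist of $[\![\Sigma]\!]^+$, the clause $\forall x.\,\mathit{eq}\ x\ x$, and the clause

$$\forall X_1\ldots\forall X_k.\ \ \mathit{eq}\ L^1\,L^2\ \supset\ [\![B_k^*]\!]^-(X_k\vec h)\ \supset\ \mathit{answer}\ (X_1\vec h)\cdots(X_k\vec h).$$

**Theorem 8.** *Let $\Sigma$ be a valid signature and $\Delta$ a query, with any labelling. For arbitrary $\Xi$-terms $\vec t$ of the appropriate simple types, $\mathit{answer}\ \vec t$ is derivable from $\mathcal P(\Sigma,\Delta)$ if and only if $\vec t$ is a solution of $\Delta$. In that case each derivation has $\|t_k\|+2$ backchaining steps.*

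*Proof.*

*Completeness.* Given a solution $\vec t$, instantiate each $X_j$ with $\lambda\vec h.t_j$. By Lemma 7, the first premise follows in one step. The second premise is $[\![B_k[t_{<k}]]\!]^-t_k$, which is derivable by Lemma 3.

*Soundness.* A derivation must backchain on the clause for $\mathit{answer}$, using terms $\vec r$ with $t_j=r_j\vec h$. Its first premise can follow only from the clause for $\mathit{eq}$, so $L^1[\vec r/\vec X]=L^2[\vec r/\vec X]$. By Lemma 7, the terms $r_j\vec h$ form a solution.

The count consists of one step for $\mathit{answer}$, one for $\mathit{eq}$, and the $\|t_k\|$ steps of Lemma 3. ∎

We may therefore use the guard-free labelling for every valid signature. Omitting the premises $\top$, the clause for $\mathit{ofApp}$ becomes the universal closure of

$$\begin{aligned}
&\mathit{hastype}\ d_1\ (\mathit{of}\ e_1\,(\mathit{arr}\ a\ b))\supset\mathit{hastype}\ d_2\ (\mathit{of}\ e_2\ a)\supset{}\\
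&\qquad\mathit{hastype}\ (\mathit{ofApp}\ e_1\,e_2\,a\,b\,d_1\,d_2)\ (\mathit{of}\,(\mathit{app}\ e_1\,e_2)\ b).
\end{aligned}$$

Since strict binders are dependent, the derivation for a given inhabitant of a closed query is at most two steps longer than under the translation of [19]. For the queries of Proposition 4 it has $n+6$ steps, against exponentially many for every correct labelling used alone.

Lemma 7 also reduces LF unification to simply typed unification. Let $M$ and $N$ have the same type in $\Sigma,\Delta$. Replace each $Y_j$ by $X_j\vec h$ in the equation $M=N$, and add $L^1=L^2$. The ground solutions of this system correspond bijectively to the well-typed ground unifiers of $M$ and $N$. The example with $f$ in Section 4.2 shows that erasure alone does not give such a correspondence.

Soundness in Theorem 8 rests on the equation, while the remaining premises direct the search. Normalizing the equation still does the work of type checking, and its normal forms can be large. We next show when this work can be avoided.

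## 6 Treating Existential Variables

An interpreter instantiates clauses with logic variables and determines their values gradually. We consider one that applies the steps of Miller's pattern unification [10] and postpones equations to which none applies. It does not use the equation of Section 5.

### 6.1 Computations

A *guard* is an expression

$$\lambda\vec v.\,Y\vec u\ :\ \Pi\vec v{:}\vec C.P$$

without free ordinary variables. Here $P$ is a base type, $\vec u$ is a subsequence of $\vec v$, and $Y$ is a logic variable, called the *subject*. The guard records the goal $\mathit{hastype}\ (Y\vec u)\ P$ together with its local constants and hypotheses.

A *state* consists of finitely many guards, finitely many equations $s\doteq t$, and a list $\vec r$ of *answer terms*. The two sides of an equation have the same simple type and no free ordinary variables. Each logic variable in a state is the subject of exactly one guard.

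The *initial state* for $\Delta$ treats the $Y_j$ as logic variables. It has the guards $Y_j:B_j$, no equations, and the answer terms $\vec Y$. A *solution of a state* is a ground substitution $\sigma$ for its logic variables that equates the sides of every equation and satisfies $\Sigma\vdash s\sigma:A\sigma$ for every guard $s:A$.

There are four kinds of step. Equations may be read in either direction, and bound variables are named apart. A replacement acts on the whole state, including items just added.

**Backchain.** Select a guard $\lambda\vec v.Y\vec u:\Pi\vec v{:}\vec C.P$. Choose an object name $h$, from $\Sigma$ or among $\vec u$, and let its type be $\Pi\vec x{:}\vec A.Q$. Take fresh logic variables $X_j$ and put $s_j=X_j\vec u$. Remove the selected guard, and add the guards and the equation

$$\lambda\vec v.s_j:\Pi\vec v{:}\vec C.A_j[s_{<j}]\quad(1\le j\le n),\qquad\qquad\lambda\vec v.P\doteq\lambda\vec v.Q[\vec s\,].$$

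Replace $Y$ by $\lambda\vec u.\,h\,\vec s$. The new guards have the required form after η-expansion.

**Simplify.** Delete an equation with identical sides. Alternatively, replace $\lambda\vec z.h\,\vec s\doteq\lambda\vec z.h\,\vec t$, where $h$ is not a logic variable, by the equations $\lambda\vec z.s_j\doteq\lambda\vec z.t_j$.

**Solve.** Select an equation $\lambda\vec z.Y\vec y\doteq\lambda\vec z.t$, where $\vec y$ are distinct variables among $\vec z$, the variable $Y$ does not occur in $t$, and every ordinary variable free in $t$ is among $\vec y$. Remove the equation, *discard the guard of $Y$*, and replace $Y$ by $\lambda\vec y.t$.

**Restrict.** Determine a logic variable $Y$ and a set $J$ of its argument positions in one of the following ways. In both, each of $\vec y$ and $\vec w$ is a list of distinct bound variables.

- (a) There is an equation $\lambda\vec z.X\vec y\doteq\lambda\vec z.t$, where $X$ is a logic variable and $t$ has a subterm $Y\vec w$ outside the arguments of logic variables. Let $V$ be the set of variables in $\vec z$ but not in $\vec y$, and put $J=\{l: w_l\notin V\}$.
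- (b) There is an equation $\lambda\vec z.Y\vec y\doteq\lambda\vec z.Y\vec w$. Put $J=\{l:y_l=w_l\}$.

Provided that $J$ omits some position, replace $Y$ by $\lambda\vec w.\,Y'\vec w_J$. Here $Y'$ is fresh and $\vec w_J$ is the subsequence selected by $J$. The guard of $Y$ thereby becomes the guard of $Y'$.

Only *Backchain* inspects the LF type in a guard. To relate it to Section 4, use the guard-free labelling. Call the guard of $Y_k$ *active*, and likewise every guard created for a kept binder by backchaining on an active guard. The active guards are the pending goals of the guard-free program. Backchaining only on them, and otherwise working on equations, is an execution of that program. It never consults an inactive guard.

### 6.2 Correctness of Computed Answers

The difficulty is that a state need not be well typed. Postponed equations can leave types temporarily unequal, and the types of logic variables can even become circular. For example, take $c:\iota$, $b:\iota\to\mathsf{Type}$ and $d:b\,c$, with

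$$Y_1:\iota,\qquad Y_2:\Pi f{:}\iota\to\iota.\ b\,(f\,Y_1)\to\iota .$$

The equation $Y_1\doteq Y_2\,(\lambda x.c)\,d$ is well typed. After solving it, the type of $Y_2$ mentions $Y_2$. We therefore reason modulo a solution of the last state.

Fix a computation $S_0,\dots,S_N$ from the initial state and a solution $\sigma$ of $S_N$. Each step other than *Simplify* replaces a variable $Y$ by a term $s$ whose logic variables belong to the next state, and $Y$ never reappears. Working backwards, extend $\sigma$ by setting $Y\sigma=s\sigma$. Replacements then change no $\sigma$-instance. Inspection of the steps shows that $\sigma$ equates the sides of every equation in every $S_l$.

For a variable $Y$ with guard $\lambda\vec v.Y\vec u:\Pi\vec v{:}\vec C.P$, let $T_Y$ be obtained from $(\Pi\vec v{:}\vec C.P)\sigma$ by deleting the binders not in $\vec u$. This type does not depend on the state in which the guard is read. Let $\Omega$ consist of $\Sigma$ and the declarations $Y{:}T_Y$ for the logic variables created so far. By Lemma 1(a), enlarging $\Omega$ preserves judgments.

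**Lemma 9.** *The following hold in each $S_l$.*

1. *For every logic variable $Y$, the type $T_Y$ is closed, that is, it has no free variables.*
2. *The type in every guard is $\sigma$-valid in $\Omega$.*
3. *For every equation $s\doteq t$, there is an $E$ with $\Omega\vdash_\sigma s:E$ and $\Omega\vdash_\sigma t:E$.*

*Moreover, whenever a step replaces $Y$ by $s$, we have $\Omega\vdash_\sigma s:T_Y$.*

*Proof.* We use induction on $l$. Initially $T_{Y_j}=B_j\sigma$, and the claims follow from the validity of $\Sigma,\Delta$ and Lemma 1(a).

Once the last assertion is known for a step, Lemma 2 shows that its replacement preserves (2) and (3). It thus suffices to prove that assertion and to check new items before the replacement is applied.

*The step is Backchain.* Put $\Gamma=\Omega,\vec v{:}\vec C$. The $\sigma$-instance of the type of $h$ has its free variables among $\vec u$. This is clear for a constant, and otherwise follows because $T_Y$ is closed. The terms $s_j\sigma$ also have their free variables among $\vec u$. Hence each $T_{X_j}$ is closed.

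By *abs* and Lemma 1(c), we have $\Gamma\vdash_\sigma s_j:A_j[s_{<j}]$. The type of $h$ is $\sigma$-valid in $\Gamma$, by the validity of $\Sigma$ or by (2). By Lemma 2, so are the types $A_j[s_{<j}]$ and $Q[\vec s\,]$. This proves (2) for the new guards. Since $P$ is $\sigma$-valid in $\Gamma$, it also proves (3) for the new equation, with $E=\Pi\vec v{:}\vec C.\mathsf{Type}$.

The substitution $\sigma$ solves that equation, so *app* gives $\Gamma\vdash_\sigma h\,\vec s:P$. The ordinary variables free in $h\,\vec s$ are among $\vec u$. Lemma 1(a) and *abs* therefore give $\Omega\vdash_\sigma\lambda\vec u.h\,\vec s:T_Y$.

*The step is Simplify.* Only decomposition needs an argument. By (3), the terms $h\,\vec s$ and $h\,\vec t$ are typed in a common context. Let $\Pi\vec x{:}\vec A.Q$ be the classifier of $h$ there. Then $s_j$ has type $A_j[s_{<j}]$ and $t_j$ has type $A_j[t_{<j}]$. These types have the same $\sigma$-instance, because $\sigma$ solves the equation. Lemma 1(a) gives (3).

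*The step is Solve.* By (3), there is a context $\Gamma=\Omega,\vec z{:}\vec D$ in which $Y\vec y$ and $t$ have a common type $P$. Since $T_Y$ is closed, we may write it as $\Pi\vec y{:}\vec C.R$. Lemma 1(c) gives $\Gamma(y_j)\sigma=C_j$ and $P\sigma=R$. The ordinary variables free in $t$ are among $\vec y$, so Lemma 1(a) gives $\Omega,\vec y{:}\vec C\vdash_\sigma t:R$. Hence $\Omega\vdash_\sigma\lambda\vec y.t:T_Y$.

*The step is Restrict.* We claim that no variable bound in $T_Y$ at a position outside $J$ occurs in its target or in a domain at a position in $J$. Given the claim, $T_{Y'}$ is closed, since it results from $T_Y$ by deleting those binders. Lemma 1(c) and *abs* then give $\Omega\vdash_\sigma\lambda\vec w.Y'\vec w_J:T_Y$.

In situation (a), call an expression *clean* if no variable of $V$ is free in its $\sigma$-instance. By (3), the terms $X\vec y$ and $t$ have a common type in a context $\Omega,\vec z{:}\vec D$. Follow the typing derivation of $t$ down to the occurrence of $Y\vec w$. We show that at each point the term, its type, and the types of all ordinary variables outside $V$ are clean.

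At the start, $t$ is clean because $t\sigma=(X\sigma)\,\vec y$. Its type and the types of $\vec y$ are clean by Lemma 1(c), because $T_X$ is closed. A use of *abs* preserves the property, since the domain and the body of a clean type are clean.

Consider a use of *app* on $h\,\vec t$ along the path. The head $h$ is not a logic variable, so $\sigma$ leaves it in place. Thus $h\notin V$, and every $t_j$ is clean. The type of $h$ is consequently clean, and so is each argument type $A_j[t_{<j}]$.

On reaching $Y\vec w$, write $T_Y=\Pi\vec w{:}\vec C.R$. By Lemma 1(c), the target $R$ and the domains $C_l$ with $l\in J$ are clean. The variables $w_l$ with $l\notin J$ belong to $V$, so the claim follows.

In situation (b), write $T_Y=\Pi\vec v{:}\vec C.R$ with $\vec v$ fresh. Apply Lemma 1(c) to both sides of the equation. This gives

$$U[\vec y/\vec v]=U[\vec w/\vec v]$$

for $U=R$ and for $U=C_l$ with $l\in J$. These substitutions only rename variables in a normal form. Hence $y_j=w_j$ whenever $v_j$ occurs in such a $U$, which is the claim. ∎

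For completeness we need a measure on a state $S$ with a solution $\sigma$. Let the size of a term be its number of head occurrences. Define $\mu(S,\sigma)$ to be the triple, ordered lexicographically, consisting of the total size of the terms $Y\sigma$ for the logic variables of $S$, the total number of arguments these variables take, and the total size of the equations.

**Lemma 10.** *Let $\sigma$ be a solution of a state $S$ with answer terms $\vec r$. Select any guard, or any applicable step on equations. With a suitable choice of $h$ in the first case, the resulting state $S'$, with answer terms $\vec r\,'$, has a solution $\sigma'$ such that $\vec r\,'\sigma'=\vec r\sigma$ and $\mu(S',\sigma')<\mu(S,\sigma)$.*

*Proof.* Whenever $Y$ is replaced by $s$, we arrange that $s\sigma'=Y\sigma$ and keep the values of the other old variables. The instances of all retained items are then unchanged.

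*The step is Backchain.* Write $Y\sigma=\lambda\vec u.h\,\vec t$. The selected guard holds, so $h$ belongs to $\Sigma$ or to $\vec u$. Choose this $h$ and put $X_j\sigma'=\lambda\vec u.t_j$. The premises of *app* say exactly that the new guards and equation hold. The first component of $\mu$ falls by one.

*The step is Simplify.* Take $\sigma'=\sigma$. Only the third component changes, and it falls.

*The step is Solve.* The equation implies $Y\sigma=(\lambda\vec y.t)\sigma$. Let $\sigma'$ be $\sigma$ without $Y$. The first component falls.

*The step is Restrict.* In situation (a), the normal form of $(Y\sigma)\,\vec w$ is a subterm of $t\sigma=(X\sigma)\,\vec y$, so it contains no variable of $V$. In situation (b), we have $(Y\sigma)\,\vec y=(Y\sigma)\,\vec w$. Either way, $Y\sigma$ does not use its arguments outside $J$. Obtain $Y'\sigma'$ by deleting the corresponding abstractions. The first component is unchanged and the second falls. ∎

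**Theorem 11.** *Let $\Sigma$ be a valid signature and $\Delta$ a query. Consider computations from the initial state using the four steps above.*

1. *If a reachable state has answer terms $\vec r$ and a solution $\sigma$, then $\vec r\sigma$ is a solution of $\Delta$. In particular, if no logic variables or equations remain, then $\vec r$ is a solution of $\Delta$.*
2. *Let $\vec t$ be a solution of $\Delta$. However guards and steps on equations are selected, the heads can be chosen so that every state has a solution taking its answer terms to $\vec t$, and so that the computation ends with no guards, no equations, and the answer $\vec t$.*
3. *If the computation in (2) backchains only on active guards while there are any, then the last active guard disappears after exactly $\|t_k\|$ backchaining steps, where $\|t_k\|$ refers to the guard-free labelling.*

*Proof.* For (1), extend $\sigma$ as before Lemma 9. We show that $\Sigma\vdash Y\sigma:T_Y$ for every logic variable of the computation, working backwards from the last state.

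If $Y$ belongs to the last state, its guard holds under $\sigma$. The term $(Y\sigma)\,\vec u$ mentions none of the other variables in $\vec v$, so Lemma 1(a) gives the claim.

Otherwise some step replaces $Y$ by $s$, and Lemma 9 gives $\Omega\vdash_\sigma s:T_Y$. The claim is already known for each logic variable $X$ in $s$. By Lemma 2, we may substitute $X\sigma$ for each of them. Lemma 1(a) then yields $\Sigma\vdash_\sigma Y\sigma:T_Y$. This judgment contains no logic variables, so the subscript can be removed.

For the query variables, the claim reads $\Sigma\vdash Y_j\sigma:B_j\sigma$. Since $r_j\sigma=Y_j\sigma$, this proves (1).

For (2), the substitution $[\vec t/\vec Y]$ solves the initial state. Apply Lemma 10 repeatedly. The measure decreases, so we reach a state in which no step applies. It has no guards, and hence no logic variables. Since it has a solution, any remaining equation would have identical sides and could be deleted. Thus no equations remain, and the answer is $\vec t$.

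For (3), we first observe that the subject of an active guard occurs in no equation and in no guard's type. This holds initially for $Y_k$. It is preserved because the variable of a kept binder does not occur in the rest of its type, and because replacing an active subject affects only the answer terms. Hence *Solve* and *Restrict* never replace an active subject.

Now sum $\|s\sigma\|$ over the active guards $s:A$, using the solutions supplied by Lemma 10. The sum starts at $\|t_k\|$. It falls by one at each backchaining step on an active guard and is unchanged by steps on equations. It is zero exactly when no active guard remains. ∎

Thus the guard-free program can be run with no check on the variables that pattern unification solves for. This proves a precise form of the conjecture in [18, §5.2], with no strictness assumption. Some restriction on unification is necessary: if *Solve* accepted every equation with a unique unifier, the example with $f$ in Section 4.2 would refute part (1).

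For the queries of Proposition 4, all equations are first order. The $n+4$ backchaining steps produce equations that determine every dependent variable, so no guard remains and the large tree is never type checked.

## 7 Conclusion

Strictness permits some typing premises to be deleted for closed queries, but any method based on deletion alone can leave exponentially many backchaining steps. We have shown that all premises for dependent variables can be removed, for every valid LF signature and in the presence of existential variables. For arbitrary *hohh* derivations, one simply typed equation restores exactly the LF solutions. For pattern unification with postponement, it suffices to retain the postponed equations and the guards of the variables left unbound.

Our bounds count backchaining steps, and Section 6 concerns an abstract interpreter rather than the code of Twelf or a particular λProlog system. It remains to measure the cost of maintaining inactive guards in an implementation, and to determine how much sharing can reduce the cost of normalizing the equation of Section 5.
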